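\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\len}{\mathrm{len}}

\begin{document}

\begin{flushleft}
{\Large\textbf{The Persistence Diagrams of Euclidean and Hyperbolic Point Clouds, up to Bounded Distortion}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
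\end{center}

\section*{Abstract}

An embedding of a database can be assessed by comparing persistence diagrams in the dilation-invariant bottleneck distance. We determine how well the best embedding of a fixed dimension performs under this criterion. The main result characterizes the Vietoris--Rips diagrams of finite subsets of $\R^m$, in all degrees at once, up to multiplicative errors that depend only on $m$. There is a single rule: a point $(b,d)$ of degree $1\le k<m$ costs $b(d/b)^k$, and this cost must be paid by minimum spanning tree edges of length at most $b$. The same rule characterizes the diagrams of finite subsets of hyperbolic space, so negative curvature gains at most a constant factor on any dataset. We obtain a formula for the least possible distortion of the positive-degree diagrams of a given dataset, and an embedding that attains it up to a constant. For $m\ge2$, the worst-case distortion of an $n$-point metric space in degrees below $m$ is $\Theta(\log n)$, whereas the worst-case metric distortion is polynomial in $n$. The proofs rest on an isoperimetric inequality for whole persistence diagrams at the critical exponent.\\

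\noindent{\bf Keywords:} Database embeddings; Dilation invariance; Hyperbolic space; Inverse problems; Isoperimetric inequalities; Persistent homology.

\section{Introduction}
\label{sec:intro}

Many retrieval systems place the entries of a database in a low-dimensional manifold. Euclidean space is the usual choice, and hyperbolic space is often preferred for hierarchical data \citep{nickel}. A database may have cycles and voids as well as a hierarchy, and one would like to know which target space can retain them.

\citet{cao} examined this question with persistent homology. Since an embedding has no preferred unit of length, they introduced dilation-invariant comparisons of persistence diagrams, including a distance $D_S$. In their five-dimensional experiments, Euclidean embeddings displayed cycles and voids that embeddings in the Poincar\'e ball did not. Such experiments concern particular training procedures. They leave open how small $D_S$ can be for the \emph{best} embedding of a dataset, and how this depends on the curvature and the dimension. To answer, one must know which diagrams a point cloud in the target space can have.

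In this paper, we solve this inverse problem up to constant factors. Let $A_0,A_1,\dots,A_{m-1}$ be diagrams of degrees $0,1,\dots,m-1$. We call them \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{k\ge1}\ \sum_{\substack{(b,d)\in A_k\\ b\le r}} b\Big(\frac db\Big)^{k}\ \le\ \sum_{\substack{(0,\ell)\in A_0\\ \ell\le r}}\ell
\qquad\text{for every } r>0.
\end{equation}
Theorem~\ref{thm:main} states that every admissible family is within bounded $D_S$-distance of the diagrams of a finite subset of $\R^m$, and conversely. The bound depends on $m$ alone, and not on the number of points or the range of scales. The same statement holds for hyperbolic space $\Hy^m$ and for products of Euclidean and hyperbolic spaces.

The theorem has three consequences for embeddings, which we express through the \emph{topological distortion} $e^{2D_S}$. First, if $k<m$, then neither $\Hy^m$ nor $\R^m$ reproduces the diagrams of degree at most $k$ better than $\R^{k+1}$ does, up to a constant factor and for every dataset (Corollary~\ref{cor:same}). Second, the least distortion of an $n$-point metric space $X$ in degrees $1,\dots,k$ is comparable to the least $t\ge1$ for which
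$$
\sum_{j=1}^k\ \sum_{(b,d)\in\Dgm_j(X),\ d>tb}\Big(\frac{d}{tb}\Big)^j\le n
$$
(Theorem~\ref{thm:formula}). Third, every $n$-point metric space can be placed in $\R^{k+1}$ with distortion $O(\log n)$ in degrees $0,\dots,k$, and for $k\ge1$ this is optimal in every fixed dimension. If degree $m$ is also counted, the worst case in dimension $m$ becomes $\Theta(n^{1/m})$ (Theorem~\ref{thm:worst}).

After a review of related work, Section~\ref{sec:tda} sets out the definitions. Section~\ref{sec:iso} proves the inequality behind \eqref{eq:adm}. Section~\ref{sec:real} constructs point clouds with prescribed diagrams and completes the characterization. Section~\ref{sec:app} derives the results on embeddings, and Section~\ref{sec:disc} discusses their scope.

\paragraph{Related Work.}
The closest results concern a single class. \citet{bks} used the Federer--Fleming isoperimetric inequality to show that a Euclidean $k$-cycle with ratio $d/b$ requires on the order of $(d/b)^k$ points, and \citet{bs} give the sharp asymptotic constant for \v Cech filtrations. \citet{ac} and \citet{bcm} bound individual lifetimes by volumes and widths. For whole diagrams, the approximations of \citet{sheehy13} imply that $n$ points in $\R^m$ have $O(n)$ classes of large ratio, and \citet{cehm} bound total persistence at exponents above the ambient dimension. Our inequality shows that the costs of the individual classes \emph{add} over all birth and death scales, although the classes may share points. It also ties these costs to the diagram of degree zero. Work on the inverse problem for point clouds, such as \citet{beers}, describes the fibers of the persistence map. We know of no earlier description of its image up to bounded error.\\

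\noindent{\em Embeddings.}
Every $n$-point metric embeds in Hilbert space with metric distortion $O(\log n)$ \citep{bourgain}. In $\R^m$ with $m$ fixed, the worst case is polynomial in $n$ \citep{matousek}, and the optimum is NP-hard to approximate within a polynomial factor \citep{ms}. Guarantees for persistence diagrams are usually deduced from metric guarantees by stability \citep{sheehy14,may}. In fixed dimension, that route gives only polynomial bounds for general data.\\

\noindent{\em Methods.}
Lemma~\ref{lem:collapse} is a discrete relative of the deformation theorem of \citet{ff}. A separate use of that theorem at each scale would lose a logarithm; \citet{young} removed a similar loss in a different problem by means of uniform rectifiability. Lemma~\ref{lem:crowded} adapts the minimal separators of \citet{papasoglu}. For arbitrary metrics we use the random partitions of \citet{mn} and the telescoping of volume ratios due to \citet{frt}. The resulting estimate in degree one is akin to the bound of \citet{rizzi} for cycle bases. Graphs of large girth are a standard source of long bars, and \citet{mccabe} uses superlinearly many long bars in degree one to obstruct sparse approximations.

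\section{Persistence Diagrams and Their Distortion}
\label{sec:tda}

\subsection{Persistent Homology}

Homology is taken over a fixed field $\F$. Balls $B(x,r)$ are closed and logarithms are natural. For a finite metric space $X$, the complex $\VR_r(X)$ consists of the nonempty subsets of diameter at most $r$. We write $\Dgm_k(X)$ for the persistence diagram of reduced homology in degree $k$, and $\Dgm(X)$ for the sequence of all these diagrams. The rank $\beta_k^{r,v}(X)$ of $H_k(\VR_r(X))\to H_k(\VR_v(X))$, for $k\ge1$, counts the points $(b,d)\in\Dgm_k(X)$ with $b\le r$ and $d>v$.

The $|X|-1$ points of $\Dgm_0(X)$ are $(0,\ell)$, where $\ell$ runs over the edge lengths of a minimum spanning tree. Let $W_X(r)$ be the sum of those lengths that are at most $r$.

Besides the persistent nerve theorem, we use three standard results.
\begin{enumerate}
\item {\em Stability} \citep{cdgo}: the diagrams of $\varepsilon$-interleaved persistence modules are at bottleneck distance $d_\infty\le\varepsilon$.
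\item {\em Wedge sums} \citep[Corollary 3.8 of the arXiv version]{gluing}: in each degree, the diagram of a metric wedge sum is the union of the diagrams of the summands.
\item {\em Acyclic carriers} \citep[\S13]{munkres}: suppose each cell of one complex is assigned a nonempty acyclic subcomplex of another, monotonically under inclusion. Then this assignment carries an augmentation-preserving chain map, and any two such maps are chain homotopic.
\end{enumerate}

\subsection{Topological Distortion}

A \emph{family} is a sequence $A=(A_0,A_1,\dots)$ of finite diagrams, almost all empty. Points of $A_0$ have the form $(0,\ell)$ with $0<\ell<\infty$, and the other points satisfy $0<b<d<\infty$. The family is \emph{admissible} if it satisfies \eqref{eq:adm}.

\begin{definition}
For a set $I$ of degrees, the \emph{dilation-invariant bottleneck distance} is
$$
D_S^I(A,A')=\inf_{c>0}\ \sup_{k\in I}\ d_\infty\big(\log(cA_k),\,\log A'_k\big).
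$$
We omit $I$ when it contains all degrees. The \emph{topological distortion} of a finite metric space $X$ in a space $M$ is
$$
\tau^I(X,M)=\inf\Big\{\exp\big(2D_S^I(\Dgm(X),\Dgm(Y))\big)\ :\ Y\subset M,\ |Y|=|X|\Big\}.
$$
\end{definition}

In a single positive degree, $D_S$ is the distance of \citet{cao}, which is built on the shift-invariant distance of \citet{skc}. We use one dilation for all degrees. In degree zero we set $\log0=-\infty$, so all points must be matched, at cost $|\log\ell-\log\ell'|$. The triangle inequality holds for $D_S^I$. By stability, a bijection of metric distortion $t$ moves the diagrams by at most $\frac12\log t$. Thus $\tau^I$ is at most the least metric distortion.

To \emph{trim} a family by $t\ge1$, we replace each point $(b,d)$ of positive degree by $(b,d/t)$, discarding it if $d\le tb$. The choice $c=t^{-1/2}$ shows that trimming moves a family by at most $\frac12\log t$ in $D_S$.

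\subsection{Model Spaces}

A \emph{model space} is a finite Riemannian product of Euclidean spaces and hyperbolic spaces of any constant curvatures. Products of metric trees always carry the maximum metric.

\begin{lemma}\label{lem:model}
Let $M$ be a model space of dimension $m\ge1$.
\begin{enumerate}[(i)]
\item $M$ has a bi-Lipschitz embedding in a product of metric trees. The number of trees and the distortion are bounded in terms of $m$.
\item If $Y\subset M$ is finite and $k\ge m$, then $d\le2b$ for all $(b,d)\in\Dgm_k(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is known; compare \citet{npss}. Since $\R$ is a tree and trees can be rescaled, it suffices to treat $\Hy^j$ with $j\ge2$ and curvature $-1$. This space embeds quasi-isometrically in a product of $j$ simplicial trees \citep{buyalo}. The embedding is Lipschitz on a maximal $1$-separated set. Complete trees are injective metric spaces, so this restriction extends to a Lipschitz map on $\Hy^j$. The extension is bi-Lipschitz on pairs at distance at least some $R>0$.

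For the remaining pairs, take a maximal $R$-separated set of centers. Color it with finitely many colors so that centers of one color are more than $8R$ apart. For each color, define a Lipschitz map to $\R^j$ that equals $\exp_x^{-1}$ on $B(x,2R)$ for each center $x$ of that color, and is cut off to vanish outside the balls $B(x,3R)$. Two points at distance at most $R$ lie in a common $B(x,2R)$, where one of these maps is bi-Lipschitz. Appending these maps proves (i).

For (ii), let $r'>r$. The inclusion $\VR_r(Y)\subset\VR_{2r'}(Y)$ factors through the nerve of the open $r'$-balls about $Y$. These balls are convex, so the nerve has the homology of an open subset of $M\cong\R^m$. That homology vanishes in degrees $k\ge m$.
\end{proof}

\section{An Isoperimetric Inequality for Persistence Diagrams}
\label{sec:iso}

We first sum over death times, and then over birth times. The following definition records what the first step must supply. For a graph $G$ with vertices in $X$, let $\len(G)$ be the sum of its edge lengths in the metric of $X$. Let $\rk_G(R)$ be the rank of
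$$
H_1\big(G\cap\VR_R(X)\big)\to H_1\big(\VR_{32R}(X)\big).
$$

\begin{definition}
Let $\lambda\ge1$. A finite metric space $X$ is \emph{$\lambda$-isoperimetric} if
\begin{align}
\sum_{s\ge0}2^{sk}\,\beta_k^{\,r,\ \lambda2^sr}(Y)&\le|Y| &&\text{for all } Y\subseteq X,\ r>0,\ k\ge1,\label{eq:E1}\\
\sum_{R\in2^{\Z}}R\,\rk_G(R)&\le\lambda\,\len(G) &&\text{for all graphs $G$ with vertices in $X$.}\label{eq:E2}
\end{align}
\end{definition}

If \eqref{eq:E1} holds with parameter $\lambda_0$ and right side $2^{jk}|Y|$, where $j\ge0$ is an integer, then shifting $s$ by $j$ shows that it holds as stated with $\lambda=2^j\lambda_0$.

\subsection{Products of Trees}

The next lemma is the central step. It coarsens a cube complex so that the volume supporting a space of cycles never increases, and so that each lost dimension uses up a definite amount of that volume.

\begin{lemma}[Collapsing]\label{lem:collapse}
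Let $P$ be a product of $N$ finite rooted trees with unit edges, with its product cell structure. Let $k\ge1$, and let $Z$ be a vector space of cellular $k$-cycles supported on a set $S$ of $k$-cells. There are maps $\pi_s:P\to P_s$ onto products of trees, for $s\ge0$, that send cells onto cells, such that the preimage of every closed cell has diameter at most $2^{s+2}$ and
$$
\sum_{s\ge0}2^{sk}\dim\pi_s(Z)\le2|S|.
$$
\end{lemma}

\begin{proof}
To \emph{halve} a rooted tree, contract either all edges of even depth or all edges of odd depth. Let $\pi_0$ be the identity. We obtain $\pi_{s+1}$ from $\pi_s$ by halving the $N$ factors one after another, with parities chosen below. After $s$ halvings of a tree, the surviving edges are those whose original depths lie in one residue class modulo $2^s$. The preimage of a vertex is therefore a subtree of height less than $2^s$, which gives the diameter bound.

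Give weight $2^j$ to each edge of a factor that has been halved $j$ times. The weight of a cell is the product of the weights of its edge factors. Let $V$ be the total weight of the cells that occur in the current image $Z'$ of $Z$. Initially $V\le|S|$.

Consider a halving $\varphi$ of a factor $T$ between stages $s$ and $s+1$, and write the current complex as $T\times P'$. Call a cell \emph{vertical} if its $T$-factor is an edge, and \emph{horizontal} otherwise. Contract the parity class that carries at least half of the weight of the vertical cells occurring in $Z'$. The other vertical cells double in weight, so the vertical contribution to $V$ does not increase.

Let $S_h$ be the set of horizontal cells occurring in $Z'$. They map to horizontal cells of the same weight, which is at least $2^{sk}$. Thus $V$ decreases by at least $2^{sk}(|S_h|-|\varphi(S_h)|)$.

A cycle is determined by its horizontal part. Indeed, if $z\in C_1(T)\otimes C_{k-1}(P')$ is a vertical cycle, then $(\partial\otimes1)z=0$, and $\partial:C_1(T)\to C_0(T)$ is injective because $T$ is a tree. On chains, $\varphi$ sends vertical cells to vertical cells or to zero. Hence the kernel of $\varphi$ on $Z'$ injects into the kernel of $\F^{S_h}\to\F^{\varphi(S_h)}$, which has dimension $|S_h|-|\varphi(S_h)|$. It follows that $V$ decreases by at least $2^{sk}(\dim Z'-\dim\varphi(Z'))$.

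Put $a_s=\dim\pi_s(Z)$. We have shown that $\sum_s2^{sk}(a_s-a_{s+1})\le|S|$. At stage $s$ we also have $2^{sk}a_s\le V\le|S|$, so $a_s=0$ for large $s$. Therefore
$$
\sum_s2^{sk}a_s=\sum_j(a_j-a_{j+1})\sum_{s\le j}2^{sk}\le2\sum_j2^{jk}(a_j-a_{j+1})\le2|S|.
$$
\end{proof}

To apply this, let $Y$ be a finite subset of a product of $N$ metric trees, and let $\eta>0$. Root each tree. On the segments joining the root to the coordinates of $Y$, take as vertices the points whose depth is a multiple of $\eta$. Join each vertex other than the root to the preceding one by a unit edge. Let $P$ be the product of the resulting trees, and let $p:Y\to P$ round each coordinate toward the root.

In units of $\eta$, two points of depths $h,h'$ whose last common ancestor has depth $h''$ are at distance $h+h'-2h''$. Rounding replaces all three depths by their integer parts. Hence
\begin{equation}\label{eq:round}
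\big|d_P(p(y),p(y'))-d_Y(y,y')/\eta\big|\le2.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\pi_s$ be as in Lemma~\ref{lem:collapse}, and let $K$ be a subcomplex of $\VR_{2^s\eta}(Y)$. Let $g:C_*(K)\to C_*(P)$ be an augmentation-preserving chain map such that each $g(\sigma)$ is supported within distance $3\cdot2^s$ of $p(\sigma)$. Then the rank of $H_k(K)\to H_k(\VR_{32\cdot2^s\eta}(Y))$ is at most $\dim\pi_sg(Z_k(K))$.
\end{lemma}

\begin{proof}
Let $Q$ consist of the closed cells contained in the $3\cdot2^s$-neighborhood of $p(Y)$. For a closed cell $\omega$ of $\pi_s(Q)$ and a simplex $\sigma$ of $K$, set
$$
\Phi(\omega)=\{y: d_P(p(y),\pi_s^{-1}\omega)\le3\cdot2^s\},\qquad
\Psi(\sigma)=\{y: d_P(p(y),p(\sigma))\le10\cdot2^s\}.
$$
These sets are nonempty and monotone under inclusion. By \eqref{eq:round}, their diameters in $Y$ are at most $12\cdot2^s\eta$ and $25\cdot2^s\eta$, respectively. They therefore span simplices of $\VR_{32\cdot2^s\eta}(Y)$ and define acyclic carriers. Let $f$ be an augmentation-preserving chain map carried by $\Phi$. Since $3+4+3=10$, the composite $f\pi_sg$ is carried by $\Psi$. So is the inclusion of $K$, and thus the two maps agree on homology.
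\end{proof}

\begin{proposition}\label{prop:trees}
Every finite subset $X$ of a product of $N$ metric trees is $8^{N+2}$-isoperimetric.
\end{proposition}

\begin{proof}
For \eqref{eq:E1}, take $\eta=r$ and $K=\VR_r(Y)$. From each coordinate of $p(y)$, follow three edges toward the root, stopping at the root if it is reached. Let $Q_y$ be the product of these paths. It has at most $7^N$ cells.

If $\sigma\in K$, then $p(\sigma)$ has diameter at most $3$. The coordinatewise last common ancestor of $p(\sigma)$ therefore lies in $Q_y$ for every $y\in\sigma$, and $\bigcup_{y\in\sigma}Q_y$ contracts to this point along coordinatewise geodesics. These unions carry a chain map $g$. Apply Lemmas~\ref{lem:collapse} and~\ref{lem:transfer} with $Z=g(Z_k(K))$ to obtain
$$
\sum_s2^{sk}\beta_k^{\,r,\ 32\cdot2^sr}(Y)\le2\cdot7^N|Y|\le2^{(3N+1)k}|Y|.
$$
Thus \eqref{eq:E1} holds with $\lambda=32\cdot2^{3N+1}=8^{N+2}$.

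For \eqref{eq:E2}, take $Y=X$ and let $\eta$ be a power of two below all nonzero distances. Put $g(y)=p(y)$. For an edge $yy'$ of $G$ of length $\ell$, let $g(yy')$ be the path from $p(y)$ to $p(y')$ that moves one coordinate at a time along a geodesic. It has at most $3N\ell/\eta$ edges and stays within distance $3\ell/\eta$ of $p(y)$.

Apply Lemma~\ref{lem:collapse} once, to $Z=g(Z_1(G))$. Lemma~\ref{lem:transfer}, with $K=G\cap\VR_{2^s\eta}(X)$, gives $\rk_G(2^s\eta)\le\dim\pi_s(Z)$ for all $s\ge0$. Since $\rk_G(R)=0$ for $R<\eta$, the sum in \eqref{eq:E2} is at most $6N\len(G)$.
\end{proof}

\subsection{Arbitrary Metric Spaces}

For $0<r\le\Delta$, an \emph{$(r,\Delta)$-cover} of $Y$ is a finite indexed collection of nonempty subsets of diameter at most $\Delta$, such that every simplex of $\VR_r(Y)$ lies in one of them. The \emph{multiplicity} of a point is the number of members that contain it.

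\begin{lemma}\label{lem:cover}
Let $k\ge1$, and let $\mathcal U_1,\dots,\mathcal U_k$ be $(r,\Delta)$-covers of $Y$ with multiplicities $\mu_1,\dots,\mu_k$. Set $w(y)=\prod_i(\mu_i(y)-1)$ and $E=\{y:w(y)>0\}$. The image of $H_k(\VR_r(Y))$ in $H_k(\VR_{3\Delta}(Y))$ has dimension at most $\sum_yw(y)$, and it is contained in the image of $H_k(\VR_{3\Delta}(E))$.
\end{lemma}

\begin{proof}
Let $J$ be the $k$-dimensional complex on $Y\sqcup\mathcal U_1\sqcup\dots\sqcup\mathcal U_k$ whose facets are the sets $\{y,U_1,\dots,U_k\}$ with $y\in U_i\in\mathcal U_i$ for all $i$. A $k$-cycle of $J$ has the form $\sum_yy*z_y$, where $z_y$ is a reduced $(k-1)$-cycle of the link of $y$. This link is a join of discrete sets of sizes $\mu_1(y),\dots,\mu_k(y)$, so its space of reduced $(k-1)$-cycles has dimension $w(y)$. Hence $\dim Z_k(J)\le\sum_yw(y)$, and $k$-cycles use only facets with $y\in E$.

Define a simplicial map from the barycentric subdivision of the $k$-skeleton of $\VR_r(Y)$ to $J$. It fixes the points of $Y$, and for $i\ge1$ it sends the barycenter of an $i$-simplex to a member of $\mathcal U_i$ containing that simplex. Next, map $J$ to $\VR_{2\Delta}(Y)$ by fixing $Y$ and sending each $U$ to one of its points, chosen in $E$ whenever possible. This second map sends $Z_k(J)$ into $Z_k(\VR_{2\Delta}(E))$.

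On chains, the composite and the inclusion are both carried by $\sigma\mapsto\{y:d_Y(y,\sigma)\le\Delta\}$, which is a simplex of $\VR_{3\Delta}(Y)$. They agree on homology, and both assertions follow.
\end{proof}

\begin{proposition}\label{prop:general}
Every metric space $X$ with $n\ge2$ points is $(384\log n)$-isoperimetric.
\end{proposition}

\begin{proof}
For $Y\subseteq X$, put $\gamma_\Delta(y)=\log\big(|B(y,\Delta)|/|B(y,\Delta/8)|\big)\le\log n$, with balls taken in $Y$. By telescoping, the sum of $\gamma_\Delta(y)$ over a geometric sequence of values $\Delta$ with ratio $2$ is at most $3\log n$. By \citet[Lemma 3.1]{mn}, there is a random partition of $Y$ into parts of diameter at most $\Delta$ such that
\begin{equation}\label{eq:pad}
\mathbb P\big(B(y,r)\text{ lies in one part}\big)\ge\exp\big(-16r\gamma_\Delta(y)/\Delta\big)\qquad(y\in Y,\ 0<r\le\Delta/8).
\end{equation}

For \eqref{eq:E1}, take $\Delta=16\cdot2^sr\log n$ and draw independent partitions $\mathcal P_1,\mathcal P_2,\dots$. Let $\mu(y)$ be the first index for which $B(y,r)$ lies in one part. The nonempty sets $U\cap\{\mu\ge j\}$ with $U\in\mathcal P_j$ form an $(r,\Delta)$-cover: a simplex is covered at the smallest value of $\mu$ on its vertices. This cover has multiplicity $\mu$. With $\theta=\gamma_\Delta(y)/(2^s\log n)\le1$, we have $\mathbb E(\mu(y)-1)\le e^\theta-1\le2\theta$.

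Apply Lemma~\ref{lem:cover} to $k$ independent covers of this kind and take expectations. This gives
$$
2^{sk}\beta_k^{\,r,\,3\Delta}(Y)\le\sum_y\Big(\frac{2\gamma_\Delta(y)}{\log n}\Big)^k\le2^k\sum_y\frac{\gamma_\Delta(y)}{\log n}.
$$
The sum over $s$ is at most $3\cdot2^k|Y|\le8^k|Y|$. Thus \eqref{eq:E1} holds with $\lambda=8\cdot48\log n$.

For \eqref{eq:E2}, partition $Y=X$ with $\Delta=32R$. A cycle of $G\cap\VR_R(X)$ that has no edge between distinct parts bounds in $\VR_{32R}(X)$. So $\rk_G(R)$ is at most the expected number of edges of $G\cap\VR_R(X)$ between distinct parts. By \eqref{eq:pad}, an edge of length $\ell\le R$ with endpoint $y$ contributes at most $\ell\gamma_{32R}(y)/(2R)$. The sum in \eqref{eq:E2} is therefore at most $\frac32\len(G)\log n$.
\end{proof}

\subsection{Summing over Birth Times}

A single point may take part in classes born at many scales. To control this in degrees $k\ge2$, we show that long-lived classes are carried by crowded points, and that the spanning tree limits the total amount of crowding.

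\begin{lemma}\label{lem:crowded}
Let $Y$ be a finite metric space, let $k,q\ge1$ be integers, and let $r>0$. Set $E=\{y\in Y:|B(y,kqr)|\ge q^k\}$. The image of $H_k(\VR_r(Y))$ in $H_k(\VR_{6kqr}(Y))$ is contained in the image of $H_k(\VR_{6kqr}(E))$.
\end{lemma}

\begin{proof}
Put $\Delta=2kqr$ and $w_0=1$. For $i=1,\dots,k$ in turn, choose an $(r,\Delta)$-cover $\mathcal U_i$ that minimizes the total mass of $w_i=w_{i-1}\cdot(\mu_i-1)$. A minimizer exists because this mass is a nonnegative integer.

Fix $y$, write $B_j=B(y,jr)$, and let $0\le j<kq$. Remove $B_j$ from all members of $\mathcal U_i$, discard empty sets, and add $B_{j+1}$. This is again an $(r,\Delta)$-cover, since a simplex that meets $B_j$ lies in $B_{j+1}$. The multiplicity becomes $1$ on $B_j$, rises by $1$ on $B_{j+1}\setminus B_j$, and is unchanged elsewhere. Minimality gives
$$
w_i(B_j)\le w_{i-1}(B_{j+1}\setminus B_j).
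$$
Summing over $(k-i)q\le j<(k-i+1)q$ yields $q\,w_i(B_{(k-i)q})\le w_{i-1}(B_{(k-i+1)q})$. These $k$ inequalities combine to $q^kw_k(y)\le|B_{kq}|$. Thus $w_k$ vanishes outside $E$, and Lemma~\ref{lem:cover} applies.
\end{proof}

\begin{lemma}\label{lem:packing}
For each $k\ge2$ there are constants $L,L'\ge1$ with the following property. Given a finite metric space $X$ and $r>0$, there are subsets $E_u\subseteq X$, for $u\in\{r,r/2,r/4,\dots\}$, such that
$$
\beta_k^{u,v}(X)\le\beta_k^{Lu,v}(E_u)\quad\text{for all }v\ge Lu,
\qquad\text{and}\qquad
\sum_uu|E_u|\le L'\,W_X(r).
$$
\end{lemma}

\begin{proof}
Set $q=120k$, $\rho=3kq$ and $L=6\rho$, so that $5\rho=q^2/8$. Let $X_u$ be the union of the vertex sets of those components of $\VR_u(X)$ that have diameter greater than $u$. The other components are simplices. Choose a maximal subset $Y_u\subseteq X_u$ with pairwise distances greater than $u$, and put
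$$
E_u=\{y\in Y_u:\ |Y_u\cap B(y,\rho u)|\ge q^k\}.
$$
A nearest-point map $\VR_u(X_u)\to\VR_{3u}(Y_u)$ is contiguous to the inclusion in $\VR_{3u}(X)$. Lemma~\ref{lem:crowded}, applied to $Y_u$ at scale $3u$, then shows that the image of $H_k(\VR_u(X))$ in $H_k(\VR_{Lu}(X))$ lies in the image of $H_k(\VR_{Lu}(E_u))$. This gives the first assertion.

For the second, choose a maximal set of centers in $E_u$ with pairwise distances greater than $2\rho u$. Assign each point of $Y_u$ within $2\rho u$ of a center to a nearest center. The resulting \emph{groups} are disjoint and cover $E_u$. Each has diameter at most $4\rho u$ and at least $q^k\ge q^2$ points.

Embed $X$ isometrically in a normed space. Let $F$ be the union of the straight segments along the minimum spanning tree edges of length at most $r$. Fix an integer $\nu$ with $2^\nu\ge20\rho$, and split the scales $u$ into $\nu$ geometric sequences of ratio $2^\nu$. We treat one sequence, in increasing order, starting below the smallest distance in $X$.

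We maintain a finite cover of $F$ whose members have diameter at most $u/4$ when scale $u$ is reached. Its \emph{potential} is the sum of the diameters of its members. Begin with a fine subdivision of the segments, which has potential $W_X(r)$. At scale $u$, for each group $\Gamma$, replace all members that meet $\bigcup_{y\in\Gamma}B(y,u/4)$ by their union. No old member meets two of the balls $B(y,u/4)$ with $y\in Y_u$, so this is well defined. The new member has diameter at most $5\rho u\le2^\nu u/4$, as required for the next scale.

Each $y\in\Gamma$ lies in a component of $\VR_u(X)$ of diameter greater than $u$. Since $u\le r$, there is a path in $F$ from $y$ that leaves $B(y,u/4)$. The diameters of the old members that meet this ball therefore sum to at least $u/4$. So the group $\Gamma$ lowers the potential by at least
$$
|\Gamma|u/4-5\rho u\ge|\Gamma|u/8.
$$
The potential stays nonnegative. Hence $\sum u|E_u|\le8W_X(r)$ along each sequence, and we may take $L'=8\nu$.
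\end{proof}

\begin{theorem}[Isoperimetric Inequality]\label{thm:iso}
For each $k\ge1$ there is a constant $c_k$ with the following property. If $X$ is $\lambda$-isoperimetric and $t\ge c_k\lambda$, then for every $r>0$,
\begin{equation}\label{eq:iso}
\sum_{\substack{(b,d)\in\Dgm_k(X)\\ b\le r,\ d>tb}}b\Big(\frac d{tb}\Big)^k\le2^{-k}\,W_X(r).
\end{equation}
In particular, the diagrams of $X$ in degrees below $m$ become admissible when trimmed by any $t\ge\lambda\max\{1,c_1,\dots,c_{m-1}\}$.
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the multiset of points in the sum.

Suppose first that $k\ge2$ and $t\ge2\lambda L$. For $(b,d)\in\mathcal B$, choose $u\in\{r,r/2,\dots\}$ with $u/2<b\le u$. Then $d>\lambda Lu$, so there is an $s\ge0$ with $\lambda2^sLu<d\le\lambda2^{s+1}Lu$. This point contributes at most $u(4\lambda L2^s/t)^k$. By Lemma~\ref{lem:packing}, the number of points with given $u$ and $s$ is at most $\beta_k^{Lu,\,\lambda2^sLu}(E_u)$. By \eqref{eq:E1}, the sum is at most
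$$
\Big(\frac{4\lambda L}t\Big)^k\sum_uu|E_u|\le\Big(\frac{4\lambda L}t\Big)^kL'\,W_X(r).
$$
So $c_k=8LL'$ suffices.

Now let $k=1$ and $t\ge256\lambda$. Order the simplices compatibly with the filtration and run the standard reduction algorithm \citep[Chapter VII]{eh}. The edges that merge components form a minimum spanning tree. Each point $(b,d)\in\mathcal B$ has its own birth edge $e$, of length $b$. This edge and earlier tree edges form a cycle $z_e$. Let $G$ consist of these birth edges and the tree edges of length at most $r$. Then
$$
\len(G)\le W_X(r)+\frac1t\sum_{\mathcal B}d.
$$

Fix $R\in2^\Z$ and consider the points of $\mathcal B$ with $32R<d\le64R$. They have $b\le R$, so their cycles $z_e$ lie in $G\cap\VR_R(X)$. The last edge of any nontrivial combination of these cycles is the birth edge of one of these points. On the other hand, the last edge of a nonzero boundary in $\VR_{32R}(X)$ is paired by the algorithm with a triangle of diameter at most $32R$. The cycles are therefore independent in $H_1(\VR_{32R}(X))$, and their number is at most $\rk_G(R)$. By \eqref{eq:E2},
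$$
\sum_{\mathcal B}d\le64\lambda\,\len(G)\le\frac t4W_X(r)+\frac14\sum_{\mathcal B}d.
$$
Hence $\sum_{\mathcal B}d/t\le W_X(r)/3$, which proves \eqref{eq:iso}. The last assertion follows by summing over $k$.
\end{proof}

\section{Characterizing the Diagrams of Point Clouds}
\label{sec:real}

For the converse, we spend the lengths in $A_0$ to build one sphere for each long-lived point of positive degree. From here on, $C_m$ denotes a constant that depends only on $m$, and the same convention applies to $O_m$, $\Theta_m$ and $\asymp_m$.

\begin{proposition}\label{prop:real}
Let $A$ be admissible, with $A_k=\emptyset$ for $k\ge m$. There is a set $Y\subset\R^m$ of $|A_0|+1$ points with $D_S(A,\Dgm(Y))\le C_m$.
\end{proposition}

\begin{proof}
Put $t=m2^{m+2}$, and ignore the points of positive degree with $d\le tb$. For each other point $(b,d)\in A_k$ with $k\ge1$, let $q=\lceil d/(tb)\rceil$, so that $2\le q\le2d/(tb)$. Let $\Sigma$ be the boundary of the cube $[0,qb]^{k+1}\subset\R^{k+1}\subseteq\R^m$. Choose a spanning tree of the grid graph of mesh $b$ on $\Sigma$. It has at most $2(k+1)(q+1)^k\le m2^mq^k$ edges. By the choice of $t$,
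\begin{equation}\label{eq:cost}
2b\cdot m2^mq^k\le b(d/b)^k.
\end{equation}

\emph{Allocation.} Treat these trees in order of increasing $b$. To each edge, assign unused lengths $\ell\le b$ from $A_0$ until their sum first reaches $b$. That sum is less than $2b$. By \eqref{eq:cost} and admissibility at $r=b$, the supply never runs out. Subdivide the edge in proportion to its assigned lengths, so that each $\ell$ becomes a step of length in $(\ell/2,\ell]$. The grid vertices and subdivision points on one tree form a \emph{piece}. Each length $\ell$ that remains unused forms a two-point piece $\{0,\ell e_1\}$.

\emph{The diagrams of a piece.} Let $Y'\subset\Sigma$ be a piece of the first kind, with the $\ell_1$ metric. Disjoint grid edges are at distance at least $b$. On two edges with a common vertex, the metric agrees with the path metric of the tree. For $r<b$, therefore, $\VR_r(Y')$ is the same as for the tree metric, which is an iterated wedge sum of two-point spaces. Also $\VR_b(Y')$ is connected. Thus $\Dgm_0(Y')$ lists the step lengths, and there is no homology of positive degree for $r<b$.

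In the $\ell_\infty$ metric, the complex at scale $r$ is the nerve of the cubes of side $r$ centered on $Y'$ in $\R^{k+1}$. For $r\ge b$, their union is
$$
\Sigma+[-r/2,r/2]^{k+1}=[-r/2,\,qb+r/2]^{k+1}\setminus(r/2,\,qb-r/2)^{k+1}.
$$
So on $r\ge b$, the homology of positive degree is a single interval $[b,qb)$ in degree $k$. Extend this module by zero to $r<b$. The inequalities $\|\cdot\|_\infty\le\|\cdot\|_1\le m\|\cdot\|_\infty$ interleave it with the $\ell_1$ module, which also vanishes for $r<b$. On the logarithmic scale, the positive-degree diagrams of $Y'$ are thus within $\log m$ of the single point $(b,qb)$ in degree $k$. They are within $\log(mt)$ of $(b,d)$.

\emph{Assembly.} Each piece contains the least and the greatest corner of its bounding box. Translate the pieces so that the least corner of each is the greatest corner of the previous one, and let $Y$ be their union. In the $\ell_1$ metric, $Y$ is exactly the iterated wedge sum of the pieces. It has $|A_0|+1$ points, and its diagrams are the unions of theirs. They are within $\log(mt)$ of $A$ on the logarithmic scale. Passing to the Euclidean metric adds at most $\frac12\log m$.
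\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
Let $M$ be a model space of dimension $m$, such as $\R^m$ or $\Hy^m$. Let $\mathcal A_m$ be the set of admissible families that are empty in all degrees $k\ge m$.
\begin{enumerate}[(i)]
\item For every nonempty finite $Y\subset M$ there is an $A\in\mathcal A_m$ with $D_S(A,\Dgm(Y))\le C_m$.
\item For every $A\in\mathcal A_m$ there is a nonempty finite $Y\subset M$ with $D_S(A,\Dgm(Y))\le C_m$.
\end{enumerate}
In both cases $|Y|=|A_0|+1$.
\end{theorem}

\begin{proof}
For (i), Lemma~\ref{lem:model}(ii) allows us to discard the degrees $k\ge m$ at cost $\frac12\log2$. Lemma~\ref{lem:model}(i) and stability allow us to replace $Y$, at bounded cost, by a subset of a product of boundedly many trees. By Proposition~\ref{prop:trees} and Theorem~\ref{thm:iso}, the diagrams of this subset in degrees below $m$ become admissible after trimming by a bounded factor.

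For (ii), shrink the set from Proposition~\ref{prop:real} and map it into $M$ by a chart of metric distortion at most $2$. Shrinking does not change $D_S$.
\end{proof}

\section{Application to Database Embeddings}
\label{sec:app}

Throughout this section, $X$ is a metric space with $n\ge2$ points, $M$ is a model space of dimension $m$, and $I$ is a nonempty set of degrees.

\subsection{Euclidean versus Hyperbolic Embeddings}

\begin{corollary}\label{cor:same}
For every $X$ and $I$, we have $\tau^I(X,M)\asymp_m\tau^I(X,\R^m)$. If $I\subseteq\{0,\dots,k\}$ with $k<m$, then also $\tau^I(X,M)\asymp_m\tau^I(X,\R^{k+1})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and the triangle inequality give
\begin{equation}\label{eq:reduce}
\tfrac12\log\tau^I(X,M)=\inf\big\{D_S^I(\Dgm(X),A):\ A\in\mathcal A_m,\ |A_0|=n-1\big\}+O_m(1).
\end{equation}
The infimum depends on $M$ only through $m$. Deleting the degrees above $k$ preserves admissibility. So when $I\subseteq\{0,\dots,k\}$, we may replace $\mathcal A_m$ by $\mathcal A_{k+1}$.
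\end{proof}

\subsection{The Optimal Distortion of a Given Database}

We now restrict to positive degrees, where $D_S$ was originally defined. Set
$$
\kappa^I(X)=\inf\Big\{t\ge1:\ \sum_{k\in I}\ \sum_{(b,d)\in\Dgm_k(X),\ d>tb}\Big(\frac d{tb}\Big)^k\le n\Big\}.
$$

\begin{theorem}\label{thm:formula}
If $I\subseteq\{1,\dots,m-1\}$, then $\tau^I(X,M)\asymp_m\kappa^I(X)$.
\end{theorem}

\begin{proof}
Let $A$ be admissible with $|A_0|=n-1$. Integrating \eqref{eq:adm} against $r^{-2}\,dr$ over $(0,\infty)$ gives
$$
\sum_{k\ge1}\sum_{(b,d)\in A_k}(d/b)^k\le n-1.
$$
Suppose that $D_S^I(\Dgm(X),A)<\frac12\log t$. In the degrees of $I$, each point of $\Dgm(X)$ with $d>tb$ is then matched to a point of $A$ whose ratio is at least $d/(tb)$. Hence $\kappa^I(X)\le t$, and \eqref{eq:reduce} gives the lower bound.

Conversely, let $t>\kappa^I(X)$. For $k\in I$, let $A_k$ be $\Dgm_k(X)$ trimmed by $4t$, and leave the other positive degrees empty. The sum of $(d/b)^k$ over these diagrams is at most $n/4$. For each $(b,d)\in A_k$, put $\lceil(d/b)^k\rceil$ copies of $(0,b)$ into $A_0$. This uses at most $n/2\le n-1$ points and makes $A$ admissible. Add arbitrary points until $|A_0|=n-1$. Since $D_S^I(\Dgm(X),A)\le\frac12\log(4t)$, the upper bound follows from \eqref{eq:reduce}.
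\end{proof}

For fixed $m$ and a finite field $\F$, the diagrams in degrees below $m$ are computable in polynomial time. The construction in Proposition~\ref{prop:real} is explicit. The proof therefore gives a polynomial-time, constant-factor approximation algorithm for $\tau^I(X,\R^m)$, which also returns the point cloud.

\subsection{The Worst Case}

\begin{theorem}\label{thm:worst}
Let the suprema below range over all $n$-point metric spaces.
\begin{enumerate}[(i)]
\item If $I\subseteq\{0,\dots,m-1\}$ and $I$ contains a positive degree, then $\sup_X\tau^I(X,M)=\Theta_m(\log n)$.
\item If $m\in I$, and in particular if $I$ contains all degrees, then $\sup_X\tau^I(X,M)=\Theta_m(n^{1/m})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:general} and Theorem~\ref{thm:iso}, trimming by $O_m(\log n)$ makes the diagrams of $X$ in degrees below $m$ admissible. With \eqref{eq:reduce}, this proves the upper bound in (i).

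For the upper bound in (ii), we bound the ratios in higher degrees. In Lemma~\ref{lem:crowded} with $k=m$ and $q=\lfloor n^{1/m}\rfloor+1$, the set $E$ is empty. So $d/b\le12mn^{1/m}$ in degree $m$. In degree $k>m$, apply \eqref{eq:E1} with $n^{1/k}<2^s\le2n^{1/k}$ to obtain $d/b\le768\,n^{1/(m+1)}\log n$. Trimming by $O_m(n^{1/m})$ therefore turns $\Dgm(X)$ into a member of $\mathcal A_m$.

Since $\tau^I\ge1$, we may assume for the lower bounds that $n$ is large. For (ii), consider the admissible family with $n-1$ copies of $(0,1)$ and the single point $(1,(n-1)^{1/m})$ in degree $m$. Proposition~\ref{prop:real} gives an $n$-point set $X\subset\R^{m+1}$ whose diagram of degree $m$ has a point of ratio at least $n^{1/m}/C_m$. In $M$, all ratios in this degree are at most $2$. Hence $\tau^I(X,M)\ge n^{1/m}/(2C_m)$.

For (i), fix a positive $k\in I$. Put $n_0=\lfloor n^{1/k}\rfloor$ and $h=\lfloor\log_8n_0\rfloor$. Take an edge-maximal graph on $n_0$ vertices with degrees at most $8$ and no cycle shorter than $h$. Its vertices of degree less than $8$ are pairwise within distance $h-2$, so there are at most $8^{h-1}\le n_0/2$ of them. The graph thus has at least $2n_0$ edges. Add bridges to make it connected, and give the resulting graph $G$ its path metric.

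For $1\le r<h/3$, send each edge of $\VR_r(G)$ to the shortest path between its endpoints. The boundary of a triangle goes to a closed walk of length less than $h$, which is zero as a chain. This defines a left inverse of $H_1(G)\to H_1(\VR_r(G))$. Hence $\beta_1^{1,r}(G)\ge n_0+1$.

For the maximum metric on $G^k$, the projections induce a homotopy equivalence $\VR_r(G^k)\simeq\VR_r(G)^k$ \citep[\S10]{aa}. The K\"unneth formula gives $\beta_k^{1,r}(G^k)\ge(n_0+1)^k>n$. Form $X$ by wedging a path onto $G^k$ so that there are exactly $n$ points. Then $\Dgm_k(X)$ has more than $n$ points of ratio at least $h/3$, so $\kappa^{\{k\}}(X)\ge h/3$. Theorem~\ref{thm:formula} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:disc}

Up to bounded distortion, condition \eqref{eq:adm} and the vanishing of degrees $k\ge m$ are the only constraints on the persistence diagrams of a point cloud in dimension $m$. Hyperbolic space has far more room for trees than Euclidean space, yet it has the same range of diagrams. In particular, the loss of cycles that \citet{cao} observed near the boundary of the Poincar\'e ball reflects where the points were placed. At this level of precision, it is not forced by the curvature.

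Two limitations should be kept in mind. First, the constants are large, so the results are asymptotic and say nothing about classes whose ratio $d/b$ is below them. Second, $D_S$ compares diagrams only. The embeddings constructed here use no information about $X$ beyond its diagrams, and they need not preserve nearest neighbors. Our lower bounds apply to every embedding method. Our upper bounds show that nearly optimal agreement of diagrams is not, by itself, evidence that an embedding is useful for retrieval.

Two questions remain open. We have not determined the dependence on the dimension, or the worst-case topological distortion in Hilbert space. We also do not know whether Theorem~\ref{thm:main}(i) extends to all doubling spaces, with constants depending on the doubling constant. The proof of Lemma~\ref{lem:collapse} uses the same coordinates at every scale, and a general doubling space need not have such coordinates.

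\begin{thebibliography}{99}

\bibitem[Adamaszek and Adams(2017)]{aa}
Adamaszek, M. and H. Adams (2017). The Vietoris--Rips complexes of a circle. {\em Pacific Journal of Mathematics 290}, 1--40.

\bibitem[Adamaszek et~al.(2020)]{gluing}
Adamaszek, M., H. Adams, E. Gasparovic, M. Gommel, E. Purvine, R. Sazdanovic, B. Wang, Y. Wang, and L. Ziegelmeier (2020). On homotopy types of Vietoris--Rips complexes of metric gluings. {\em Journal of Applied and Computational Topology 4}, 425--454. arXiv:1712.06224.

\bibitem[Adams and Coskunuzer(2021)]{ac}
Adams, H. and B. Coskunuzer (2021). Geometric approaches on persistent homology. arXiv:2103.06408.

\bibitem[Balitskiy et~al.(2024)]{bcm}
Balitskiy, A., B. Coskunuzer, and F. M\'emoli (2024). Geometric bounds for persistence. arXiv:2403.13980.

\bibitem[Beers et~al.(2024)]{beers}
Beers, D., H. A. Harrington, J. Leygonie, U. Lim, and L. Theran (2024). Fibers of point cloud persistence. arXiv:2411.08201.

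\bibitem[Bobrowski et~al.(2017)]{bks}
Bobrowski, O., M. Kahle, and P. Skraba (2017). Maximally persistent cycles in random geometric complexes. {\em Annals of Applied Probability 27}, 2032--2060.

\bibitem[Bobrowski and Skraba(2026)]{bs}
Bobrowski, O. and P. Skraba (2026). A universal law of large numbers for extreme cycles in random \v Cech complexes. arXiv:2609.19474.

\bibitem[Bourgain(1985)]{bourgain}
Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. {\em Israel Journal of Mathematics 52}, 46--52.

\bibitem[Buyalo and Schroeder(2005)]{buyalo}
Buyalo, S. and V. Schroeder (2005). Embedding of hyperbolic spaces in the product of trees. {\em Geometriae Dedicata 113}, 75--93.

\bibitem[Cao et~al.(2021)]{cao}
Cao, Y., A. Vlontzos, L. Schmidtke, B. Kainz, and A. Monod (2021). Topological information retrieval with dilation-invariant bottleneck comparative measures. arXiv:2104.01672.

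\bibitem[Chazal et~al.(2016)]{cdgo}
Chazal, F., V. de Silva, M. Glisse, and S. Oudot (2016). {\em The Structure and Stability of Persistence Modules}. Springer.

\bibitem[Cohen-Steiner et~al.(2010)]{cehm}
Cohen-Steiner, D., H. Edelsbrunner, J. Harer, and Y. Mileyko (2010). Lipschitz functions have $L_p$-stable persistence. {\em Foundations of Computational Mathematics 10}, 127--139.

\bibitem[Edelsbrunner and Harer(2010)]{eh}
Edelsbrunner, H. and J. Harer (2010). {\em Computational Topology: An Introduction}. American Mathematical Society.

\bibitem[Fakcharoenphol et~al.(2004)]{frt}
Fakcharoenphol, J., S. Rao, and K. Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. {\em Journal of Computer and System Sciences 69}, 485--497.

\bibitem[Federer and Fleming(1960)]{ff}
Federer, H. and W. H. Fleming (1960). Normal and integral currents. {\em Annals of Mathematics 72}, 458--520.

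\bibitem[Matou\v{s}ek(1990)]{matousek}
Matou\v{s}ek, J. (1990). Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. {\em Commentationes Mathematicae Universitatis Carolinae 31}, 589--600.

\bibitem[Matou\v{s}ek and Sidiropoulos(2010)]{ms}
Matou\v{s}ek, J. and A. Sidiropoulos (2010). Inapproximability for metric embeddings into $\R^d$. {\em Transactions of the American Mathematical Society 362}, 6341--6365.

\bibitem[May et~al.(2023)]{may}
May, N. H., B. Krishnamoorthy, and P. Gambill (2023). A normalized bottleneck distance on persistence diagrams and homology preservation under dimension reduction. arXiv:2306.06727.

\bibitem[McCabe(2026)]{mccabe}
McCabe, K. (2026). Lower bounds for approximating the Vietoris--Rips filtration. arXiv:2607.06524.

\bibitem[Mendel and Naor(2007)]{mn}
Mendel, M. and A. Naor (2007). Ramsey partitions and proximity data structures. {\em Journal of the European Mathematical Society 9}, 253--275.

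\bibitem[Munkres(1984)]{munkres}
Munkres, J. R. (1984). {\em Elements of Algebraic Topology}. Addison-Wesley.

\bibitem[Naor et~al.(2006)]{npss}
Naor, A., Y. Peres, O. Schramm, and S. Sheffield (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. {\em Duke Mathematical Journal 134}, 165--197.

\bibitem[Nickel and Kiela(2017)]{nickel}
Nickel, M. and D. Kiela (2017). Poincar\'e embeddings for learning hierarchical representations. In {\em Advances in Neural Information Processing Systems 30}.

\bibitem[Papasoglu(2020)]{papasoglu}
Papasoglu, P. (2020). Uryson width and volume. {\em Geometric and Functional Analysis 30}, 574--587.

\bibitem[Rizzi(2009)]{rizzi}
Rizzi, R. (2009). Minimum weakly fundamental cycle bases are hard to find. {\em Algorithmica 53}, 402--424.

\bibitem[Sheehy(2013)]{sheehy13}
Sheehy, D. R. (2013). Linear-size approximations to the Vietoris--Rips filtration. {\em Discrete \& Computational Geometry 49}, 778--796.

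\bibitem[Sheehy(2014)]{sheehy14}
Sheehy, D. R. (2014). The persistent homology of distance functions under random projection. In {\em Symposium on Computational Geometry}, pp.\ 328--334.

\bibitem[Sheehy et~al.(2018)]{skc}
Sheehy, D., O. Kisielius, and N. J. Cavanna (2018). Computing the shift-invariant bottleneck distance for persistence diagrams. In {\em Canadian Conference on Computational Geometry}, pp.\ 78--84.

\bibitem[Young(2018)]{young}
Young, R. (2018). Quantitative nonorientability of embedded cycles. {\em Duke Mathematical Journal 167}, 41--108.

\end{thebibliography}

\end{document}
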